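# Class-Specific Learning Curves in Long-Tailed Neurosymbolic Learning: An Algorithm and Matching Low-Degree Bounds for Finite Pools with Noisy Weak Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In neurosymbolic learning, a classifier is trained from the output of a symbolic component $\sigma$ on the hidden labels of $M$ instances. Both $\sigma$ and the label marginal $r$ can make some classes harder than others. We determine how these two causes combine for computationally bounded learners. In our setting, $M$ and the number of classes are fixed, tuples are drawn uniformly from a pool of $d$ featureless instances, and weak labels carry random noise at a constant rate.

For every $\sigma$, and every $r$ that gives each class at least $\log d$ instances in expectation, we define an explicit learning curve for each class. For any fixed $\epsilon>0$, a polynomial-time algorithm attains all these curves within a factor $d^\epsilon$ in sample size. It knows neither $\sigma$ nor $r$, and one gold label per class suffices to name its clusters. Conversely, estimators of degree up to a small power of $d$ cannot beat the curves by more than such a factor. The marginal may vary with $d$, so the result covers polynomially rare classes and vanishing departures from balance. We compute the thresholds for three symbolic components: imbalance has no effect for sums, can be polynomially costly for maxima, and helps for parities.

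## 1 Introduction

In *neurosymbolic learning* (NeSy), the learner sees tuples $(x_1,\dots,x_M)$ and a weak label $\sigma(y_1,\dots,y_M)$, while the labels $y_i$ stay hidden. Tsamoura, Wang and Roth [1] showed that $\sigma$ is a source of *learning imbalance*, alongside the long tail of the marginal $r$. They bounded each class-specific risk by a nonlinear program and proposed mitigation techniques based on estimates of $r$.

Their work raises a basic question: given $\sigma$ and $r$, how many samples does an efficient learner need for each class? The answer cannot be read from $\sigma$ and the frequency of that class alone.

**Example 1.** Let $\sigma$ be the maximum of three labels in $\{0,1,2\}$, observed with a constant rate of noise. The pool has $d$ instances, and class 0 has ratio $r_0=d^{-1/2}$. Our results give the following thresholds for class 0.

| Ratio of class 1 | $d^{-1/2}$ | $d^{-1/3}$ | $1/2$ |
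|---|---|---|---|
| Threshold for class 0 | $d^{3}$ | $d^{7/3}$ | $d^{3}$ |

With $d^\epsilon$ times more samples, a polynomial-time algorithm isolates class 0 exactly. With $d^\epsilon$ times fewer, low-degree estimators have constant class-specific error. Exhaustive search reaches any fixed error with $O(d^{5/2})$ samples in all three cases. If the maximum is replaced by the sum, all three thresholds become $d$.

**Contributions.** We work with a finite pool of featureless instances and noisy weak labels. We define a learning curve for each class and prove that low-degree estimators cannot beat it (Section 3). We give a polynomial-time algorithm that attains all the curves simultaneously (Section 4). Both statements allow a factor $d^\epsilon$ in sample size.

The bounds are uniform in $\sigma$ and $r$, provided each class has at least $\log d$ instances in expectation. This uniformity is what makes long tails accessible: an analysis at fixed $r$ would hide the differences in Example 1 in its constants. The curves also quantify how gold labels of one class help the other classes. Section 5 evaluates them for sums, maxima and parities. Proofs are in the appendix.

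## 2 Preliminaries

**Data and models.** Fix $c,M\ge2$ and let $\mathcal Y=\{0,\dots,c-1\}$. The pool $\mathcal X$ contains a set $\mathcal U$ of $d$ unlabeled instances, whose classes $\theta_x$ are drawn independently from $r$. For each class $a$, it also contains a set $\mathcal G_a$ of $g_a\ge0$ *gold instances*, known to have class $a$. We write $n_a=dr_a$ and assume throughout that
$$n_a\ge\log d,\qquad g_a\le n_a. \tag{1}$$
Otherwise, $r$ and the $g_a$ may depend on $d$ arbitrarily.

Instances have identities but no features. This models a hypothesis class that can fit every labeling of the pool. Under full supervision, $O(d\log d)$ draws reveal every label, whatever $r$ is.

**Neurosymbolic learning.** Let $\sigma:\mathcal Y^M\to\mathcal S$ be onto, and fix a noise rate $\nu\in(0,1)$. The learner receives $m$ samples $(\mathbf x,s)$, independent given $\theta$. The tuple $\mathbf x$ is uniform on $\mathcal X^M$. The weak label has law $K(\cdot\mid\theta_{x_1},\dots,\theta_{x_M})$, where
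$$K(s\mid\mathbf y)=(1-\nu)\,\mathbb 1\{\sigma(\mathbf y)=s\}+\nu/|\mathcal S|.$$

**Class-specific error.** For a score $f$ computed from the data, and $x$ uniform on $\mathcal U$, let
$$\mathcal E_j(f)=\frac1{r_j}\,\mathbb E\big(f(x)-\mathbb 1\{\theta_x=j\}\big)^2 .$$
For binary $f$, this is the class-specific risk of [1] plus the false-positive mass divided by $r_j$. The second term prevents a learner from succeeding by always predicting $j$.

**Low-degree estimators.** An estimator has *degree at most $D$* if each $f(x)$ is a sum of functions that each depend on at most $D$ samples. These functions may depend arbitrarily on $x$, $\sigma$, $r$ and the gold instances. Every degree-$D$ polynomial in the sample counts is such an estimator. Lower bounds in this model are a standard form of evidence for computational hardness [6, 9].

**Partitions and vectors.** For a partition $\pi$ of $\mathcal Y$, let $\pi(a)$ be the cell containing $a$. For a cell $C$, let $r(C)=\sum_{a\in C}r_a$ and $n_C=\sum_{a\in C}n_a$, and let $r^C$ be $r$ conditioned on $C$. The best score that uses only $\pi(\theta_x)$ has error $1-r_j/r(\pi(j))$.

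We write $e_a$ for a one-hot vector. All $o(1)$ terms refer to $d\to\infty$ and are uniform in $\sigma$, $r$, $m$ and the $g_a$.

## 3 Theory: Characterizing Class-Specific Learning Curves

Suppose the learner knows the cell $\pi(\theta_x)$ of every instance. We define the sample size at which it can learn more. Put
$$\beta=\frac m{d^M},\qquad \zeta_a=\max\Big\{1,\ g_a,\ \frac{n_a}{\sqrt{n_{\pi(a)}}}\Big\}.$$

**Definition 1.** *Profiles* $u\in\mathbb R^c$ and *signals* $h\in\mathbb R^c$ are the vectors generated by finitely many uses of the following rules.

- **Seed.** For each class $a$, the vector $\sqrt{\zeta_a}\,e_a$ is a profile.
- **Group.** For a cell $C$ and signals $h_1,\dots,h_p$, with $p\ge0$, the following is a profile:
$$u(y)=\sqrt{n_C}\;r^C(y)\prod_{l=1}^p h_l(y).$$
- **Abduction.** For a position $i$, a weak label $s$ and profiles $(u_l)_{l\ne i}$, let
$$\tilde h(y)=\sqrt\beta\sum_{\mathbf y:\,y_i=y}K(s\mid\mathbf y)\prod_{l\ne i}u_l(y_l).$$
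Then $h(y)=\tilde h(y)-\langle r^{\pi(y)},\tilde h\rangle$ is a signal.

The *size* of a derivation is the number of abduction steps in its tree. The *threshold* of $\pi$ is
$$m^*(\pi)=\sup\{m:\ \|h\|_\infty\le1\text{ for every signal }h\}.$$

Informally, a profile lists the class totals of a weighting of the instances. A signal lists the class means of a score whose noise has unit scale. Thus $m^*(\pi)$ is the point where some score starts to separate two classes in a cell.

The quantity $\zeta_a$ is an effective number of labeled instances. One such instance can be guessed, $g_a$ are given, and $n_a/\sqrt{n_{\pi(a)}}$ can be simulated by comparing samples that share an instance.

A signal of size $t$ scales as $m^{t/2}$, so
$$\|h\|_\infty\le\big(m/m^*(\pi)\big)^{t/2}. \tag{2}$$
We always have $m^*(\pi)\ge d$, since for $m\le d$ induction gives $\|u\|_1\le\sqrt d$ and $\|h\|_\infty\le1$. The partition into singletons has threshold $\infty$.

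The *learning curve* of class $j$ is the nonincreasing step function
$$\mathcal E_j^*(m)=\max\Big\{1-\frac{r_j}{r(\pi(j))}\ :\ m^*(\pi)\ge m\Big\}.$$

**Theorem 1 (Class-specific learning curves).** Fix $c$, $M$, $\nu$ and $\epsilon>0$. In the model of Section 2, the following hold for every $\sigma$ and all $r,(g_a)$ satisfying (1).

1. There is a polynomial-time algorithm, using neither $\sigma$ nor $r$, that partitions $\mathcal U$ into groups with the following guarantee. With probability $1-o(1)$, every class $j$ lies within one group, and the fraction of that group belonging to other classes is at most
$$(1+o(1))\,\mathcal E_j^*(md^{-\epsilon}).$$
If $g_j\ge1$, the algorithm also identifies this group.
2. For every class $j$, every estimator $f$ of degree at most $d^{\epsilon/(8M)}$ satisfies
$$\mathcal E_j(f)\ge(1-o(1))\,\mathcal E_j^*(md^{\epsilon}).$$

The two parts measure the same quantity. The fraction in part 1 is the squared error of the best constant score on that group, divided by the size of class $j$.

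Part 2 follows from the next statement, applied to the partition that attains $\mathcal E_j^*(md^\epsilon)$.

**Proposition 2 (Lower bound).** There is a constant $C_0=C_0(c,M)$ such that, for every $\pi$ and $j$, every estimator of degree at most $D$ satisfies
$$\mathcal E_j(f)\ge\Big(1-\frac{C_0D^{4M}m}{\nu\,m^*(\pi)}-o(1)\Big)\Big(1-\frac{r_j}{r(\pi(j))}\Big).$$
This holds even if the estimator is told $\pi(\theta_x)$ for every $x$.

**Computable thresholds.** Definition 1 allows derivations of any size, but bounded ones suffice to approximate it. Define $m_T^*(\pi)$ like $m^*(\pi)$, using only signals of size at most $T$.

**Proposition 3.** For every $\epsilon>0$ there is $T=T(c,M,\epsilon)$ such that
$$m^*(\pi)\le m_T^*(\pi)\le c^{2M}d^{\epsilon}\,m^*(\pi).$$

**Comparison to previous work.** The bounds of [1, 2] convert small partial risk, meaning small error on the weak labels, into small classification risk. They allow general hypothesis classes but do not address the cost of finding such a classifier. Theorem 1 addresses this cost for finite pools, from both sides. Example 1 shows that it can change the exponent of $d$.

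## 4 Algorithms: Attaining the Learning Curves

The algorithm maintains a partition of $\mathcal U$ into groups and refines it repeatedly. It turns each small derivation into a statistic, and separates instances whose statistics have different distributions.

### 4.1 From Derivations to Statistics

A *template* is the derivation tree of a signal of size at most $T$, with cells replaced by groups and seeds replaced by the leaves below. It is evaluated on vectors indexed by instances.

- An **anchor leaf** is the indicator of a specified instance of $\mathcal U$.
- A **gold leaf** is $\mathbb 1_{\mathcal G_a}/\sqrt{|\mathcal G_a|}$, for a nonempty $\mathcal G_a$.
- A **shared leaf** is the indicator of its own variable $v_l$, which ranges over a specified group $V_l$.
- A **group step** on a group $V$ multiplies its inputs pointwise, and then multiplies by $\mathbb 1_V/\sqrt{|V|}$.
- An **abduction step** $(i,s)$ uses its own batch of $m_0$ samples to form the array
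$$A(\mathbf x)=\frac{|\mathcal X|^M}{\sqrt{m_0d^M}}\cdot\#\{\text{samples in the batch equal to }(\mathbf x,s)\}.$$
It contracts $A$ with its inputs at the positions other than $i$. It then restricts the result to $\mathcal U$ and subtracts the mean within each group.

Let $H_{\mathbf v}$ and $H'_{\mathbf v}$ be two evaluations of a template on disjoint batches. The template also specifies one more anchor $x^\circ$. Its statistic is
$$W(x)=\Big(\prod_l|V_l|^{-1/2}\Big)\sum_{\mathbf v}H_{\mathbf v}(x)\,H'_{\mathbf v}(x^\circ). \tag{3}$$

### 4.2 Refining the Groups

Take $T=T(c,M,\epsilon/2)$ from Proposition 3. Let $B=\lceil\log^2d\rceil$, $m_0=\lfloor m/(2TBc)\rfloor$ and $\delta=1/(10c)$.

**Algorithm 1.**

1. For each class with a gold instance, move one such instance into $\mathcal U$. Start with the single group $\mathcal U$. If $m<d$, go to step 5.
2. Using $2TB$ fresh batches, compute $B$ independent copies of $W(x)$ for every template and every $x\in\mathcal U$.
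3. Link $x,x'$ in the same group if, for every template whose anchors avoid both, their empirical distribution functions are within $2\delta$ in supremum norm.
4. Replace the groups by the connected components. If the groups changed and fewer than $c$ rounds have run, return to step 2.
5. Output the groups, using the moved gold instances to name them.

**Proposition 4 (Upper bound).** Algorithm 1 runs in polynomial time for fixed $c,M,\epsilon$. With probability $1-o(1)$, every class $a$ has $(1+o(1))n_a$ members in $\mathcal U$, and the output groups are the sets $\{x:\theta_x\in C\}$, $C\in\pi$, for some $\pi$ with $m^*(\pi)\ge md^{-\epsilon}$.

This gives part 1 of Theorem 1.

### 4.3 Consequences for Mitigation

**Knowing the marginal.** Algorithm 1 does not use $r$, while the lower bound allows it. Knowledge of $r$ therefore gives a low-degree estimator no polynomial saving in samples over Algorithm 1. This leaves room for gains such as those measured in [1].

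**Gold labels.** The budgets $g_a$ enter only through $\zeta_a$. Up to $\max\{1,r_a\sqrt d\}$ gold instances of class $a$ leave every curve unchanged. Larger budgets can help other classes too, as the maximum illustrates below.

## 5 Benchmarks

We now evaluate the thresholds for two benchmarks of [1] and for parity. Implicit constants depend only on $c$, $M$ and $\nu$.

**Proposition 5.**

1. **Sum.** If $\sigma(\mathbf y)=\sum_iy_i$, every partition other than the one into singletons has $m^*(\pi)=\Theta(d)$.
2. **Maximum.** Let $\sigma(\mathbf y)=\max_iy_i$ and $F_k=r_0+\dots+r_k$. For $1\le k<c$, put
$$w_k=\max\Big\{1,\ g_0,\dots,g_{k-1},\ \frac{dF_{k-1}^2}{F_k}\Big\},\qquad m_k=\frac{d^M}{w_k^{M-1}}.$$
Let $\pi_k$ consist of $\{0,\dots,k\}$ and singletons. Then $m^*(\pi_k)=\Theta(m_k)$. If $k$ is the largest class that is not a singleton of $\pi$, then $\pi$ refines $\pi_k$ and $m^*(\pi)=O(m_k)$.
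3. **Parity.** Let $c=2$, $\sigma(\mathbf y)=\sum_iy_i\bmod2$ and $r=(\frac12+\xi,\frac12-\xi)$, with $0\le\xi\le\frac14$. The one-cell partition has threshold
$$\Theta\big(d\,(d/w)^{M-2}\big),\qquad w=\max\{\sqrt d,\ g_0,\ g_1,\ \xi^2d\}.$$

For the maximum, the curve of class $j$ reaches zero at
$$\Theta\Big(\max_{k\ge\max\{j,1\}}m_k\Big).$$
Classes are thus isolated from the top down, and a class is delayed by any steep drop in frequency above it. This gives the table in Example 1. It also shows where to spend gold labels: those of class 0 enter every $m_k$, while those of the top class enter none.

For parity with $M\ge3$, imbalance helps. A bias $\xi$ has the same effect as $\xi^2d$ gold labels.

**Remark 6 (Unbounded computation).** Suppose $\sigma$ is $M$-unambiguous [2], meaning that $a\mapsto\sigma(a,\dots,a)$ is injective. For fixed $\gamma>0$, exhaustive minimization of the empirical partial risk mislabels at most $\gamma n_j$ instances, with high probability, from $O(d(\gamma r_j)^{-M})$ samples.

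## 6 Related Work

**NeSy.** Wang, Tsamoura and Roth [2] and He and Li [3] characterize statistical learnability. Tao et al. [4] give a rank criterion for recovering hidden labels, and Marconato et al. [5] characterize reasoning shortcuts. These works and [1] do not give computational thresholds for individual classes.

**Planted problems.** Our model is a planted constraint satisfaction problem. Feldman, Perkins and Vempala [7] obtain thresholds of the form $d^{k/2}$ for Boolean problems, including balanced parity. The two-class maximum is a sampled form of planted dense subhypergraph recovery, and its threshold agrees with those for planted submatrices and subtensors [6, 10]. Kunisky [9] studies low-degree testing for general block models. Liu, Mohanty and Raghavendra [11] analyze sparse models through the stability of belief propagation. To our knowledge, the literature has no matching recovery bounds that cover all finite-alphabet constraints together with marginals that vary with $d$.

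**Techniques.** Lemma 7 adapts the cumulant method of Schramm and Wein [6] to independent samples. Learning in stages is central to leap exponents for Gaussian multi-index models [8]. The two-copy contraction in (3) extends the unfolding statistics of [7, 8] to trees. The role of trees in low-degree estimation appears in [12]. The proof of Proposition 3 uses the determinant argument behind barycentric spanners [13].

## 7 Conclusions and Future Work

For finite pools with noisy weak labels, three rules determine each class's learning curve up to a factor $d^\epsilon$ in sample size, in the sense of Theorem 1.

**Comments on the theory.** The lower bound is unconditional for low-degree estimators. It does not prove hardness for all polynomial-time algorithms. Algorithm 1 uses statistics of constant degree, but we do not claim that its final output has low degree. The exponent of its running time grows quickly as $\epsilon$ decreases.

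**Future work.** Proposition 4 also holds without noise, but Proposition 2 needs $\nu>0$. Finding the curves without noise, with informative features, or with correlated instances remains open.

## Appendix Organization

Appendix A states the standard facts we use. Appendices B, C and D prove the statements of Sections 3, 4 and 5, respectively.

## A Extended Preliminaries

**Cumulants.** Joint cumulants are defined by
$$\operatorname{cum}(X_1,\dots,X_q)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\mathbb E\prod_{i\in I}X_i, \tag{4}$$
where $\mathcal P$ ranges over set partitions of $\{1,\dots,q\}$. The absolute values of the coefficients sum to at most $q^q$.

Cumulants are multilinear. They vanish if the variables split into two nonempty independent families. For $q\ge2$, they are unchanged by adding constants to the variables. They satisfy
$$\mathbb E\Big[X_0\prod_{i\in J}X_i\Big]=\sum_{I\subseteq J}\operatorname{cum}\big(X_0,(X_i)_{i\in I}\big)\,\mathbb E\prod_{i\in J\setminus I}X_i. \tag{5}$$

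**Cumulants of products [14].** Arrange finitely many variables in rows. The joint cumulant of the row products equals
$$\sum_{\mathcal B}\prod_{I\in\mathcal B}\operatorname{cum}\big((X_i)_{i\in I}\big).$$
The sum is over partitions $\mathcal B$ of the variables for which the incidence graph of rows and blocks is connected.

**Empirical distribution functions [15].** The empirical distribution function of $B$ i.i.d. real variables is within $\delta$ of the true one in supremum norm, except with probability at most $2e^{-2B\delta^2}$.

**Hulls.** We write $\operatorname{aco}(U)$ for the set of linear combinations of elements of $U$ whose absolute coefficients sum to at most 1. Since $\zeta_a\ge1$, this hull of the seeds contains the unit $\ell_1$ ball.

## B Proofs and Details on Section 3

### B.1 A cumulant bound

**Lemma 7.** Given $\theta$, let $z_1,\dots,z_m$ be i.i.d. with law $P_\theta$ on a finite set. Let $Q$ have full support, and suppose $P_\theta\ge\nu Q$ for all $\theta$. Let $\psi=\psi(\theta)$ have mean zero. Put $\ell_\theta=P_\theta/Q$ and
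$$\kappa_t(z_1,\dots,z_t)=\operatorname{cum}_\theta\big(\psi,\ell_\theta(z_1),\dots,\ell_\theta(z_t)\big).$$
Then every $f$ of degree at most $D$ satisfies
$$\mathbb E(f-\psi)^2\ge\mathbb E\psi^2-\sum_{t=1}^D(m/\nu)^t\,\|\kappa_t\|_{L^2(Q^t)}^2 .$$

*Proof.* For each set $I$ of sample indices with $1\le|I|\le D$, let
$$G_I=\frac{\kappa_{|I|}(z_I)}{\prod_{i\in I}\ell_\theta(z_i)},\qquad G=\sum_IG_I.$$
Since $\mathbb E_Q\ell_\theta=1$ is constant, $\kappa_t$ has $Q$-mean zero in each argument. Hence, given $\theta$, the variable $G_I$ has mean zero in each $z_i$ with $i\in I$. The $G_I$ are therefore orthogonal. Also $\mathbb EG_I^2\le\nu^{-|I|}\|\kappa_{|I|}\|^2$, so $\mathbb EG^2$ is at most the sum in the statement.

Suppose $f$ depends only on $z_J$, with $|J|\le D$. Terms with $I\not\subseteq J$ contribute nothing to $\mathbb E[fG]$. Using $\mathbb E\psi=0$ and (5),
$$\mathbb E[fG]=\mathbb E_{Q^J}\Big[f\sum_{I\subseteq J}\kappa_{|I|}(z_I)\,\mathbb E_\theta\prod_{i\in J\setminus I}\ell_\theta(z_i)\Big]=\mathbb E_{Q^J}\Big[f\,\mathbb E_\theta\Big(\psi\prod_{i\in J}\ell_\theta(z_i)\Big)\Big]=\mathbb E[f\psi].$$
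By linearity, this holds for every $f$ of degree at most $D$. Thus
$$\mathbb E(f-\psi)^2=\mathbb E\psi^2+\mathbb E(f-G)^2-\mathbb EG^2\ge\mathbb E\psi^2-\mathbb EG^2.\qquad\square$$

### B.2 Proof of Proposition 2

Fix a test instance $x_0$ and condition on the cells of all instances. Suppose that $x_0$ lies in cell $\pi(j)$ and that each cell $C$ has at most $2n_C$ unlabeled instances. Given the first event, the second has probability $1-o(1)$, by (1) and Chebyshev's inequality. The classes remain independent, with law $r^C$ in cell $C$.

Put $p=r_j/r(\pi(j))$ and $\psi=\mathbb 1\{\theta_{x_0}=j\}-p$. We apply Lemma 7 with $Q$ uniform on $\mathcal X^M\times\mathcal S$. Then
$$\ell_\theta(\mathbf x,s)=|\mathcal S|\,\big\langle K(s\mid\cdot),\,e_{\theta_{x_1}}\otimes\dots\otimes e_{\theta_{x_M}}\big\rangle\ge\nu .$$

**Step 1: expand $\kappa_t$.** Form $t$ *sample rows* of $M$ slots, each slot holding its vector $e_{\theta_x}$. Add a row with one slot, holding $\psi$. Apply the formula for cumulants of products coordinatewise. This writes $\kappa_t$ as a sum over connected partitions $\mathcal B$ of the slots. Call the block containing $\psi$ the *root*.

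By independence, a term vanishes unless all slots in each block refer to one instance, which is $x_0$ for the root. Different blocks may refer to the same instance. The *type* of a non-root block is the cell of its instance if that instance is unlabeled, and its class if it is gold. Hence
$$\kappa_t=|\mathcal S|^t\sum_{\mathcal B,\tau}\mathbb 1\{\text{the tuples fit }(\mathcal B,\tau)\}\;\Gamma(\mathcal B,\tau,\mathbf s).$$
Here $\tau$ lists the types, and $\Gamma$ is the contraction of the tensors $K(s_l\mid\cdot)$ with the cumulant tensors of the blocks.

There are at most $(Mt+1)^{Mt+1}(2c)^{Mt}$ pairs $(\mathcal B,\tau)$. For a non-root block $I$, let $N_I$ be $n_C$ or $g_a$ according to its type. The $Q$-probability of fitting $(\mathcal B,\tau)$ is at most $2^{Mt}d^{-Mt}\prod_IN_I$. We will show that
$$\beta^{t/2}\prod_I\sqrt{N_I}\;|\Gamma|\le(Mt+1)^{Mt+1}c^{Mt}\,\mathbb E|\psi|\,\big(m/m^*(\pi)\big)^{t/2}. \tag{6}$$

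**Step 2: orient the rows.** Measure distance from the root in the incidence graph. In each sample row, choose one slot whose block is closer to the root than the row is. Call it the row's *output slot*, and call the others *input slots*.

Every non-root block contains an input slot, namely a slot of an adjacent row that is closer to the root. So every block containing an output slot has at least two slots.

A gold block with at least two slots has zero cumulant. We may therefore assume that every gold block is a single input slot. With its factor $\sqrt{N_I}$, it contributes $\sqrt{g_a}\,e_a$, which is a seed times a number in $[0,1]$.

**Step 3: expand the other blocks.** In a block with cell $C$, replace $e_\theta$ by $e_\theta-r^C$ in every output slot. This leaves the cumulant unchanged. Then apply (4). Each resulting term divides the block into sub-blocks, which carry independent labels with law $r^C$. Over all blocks, the absolute coefficients sum to at most $(Mt+1)^{Mt+1}$. Fix one term, and treat each block according to the following cases.

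- *The root.* Condition on the labels of all its sub-blocks. Each input slot then holds some $e_a$, a seed times a number in $[0,1]$. Averaging over these labels contributes the factor $\mathbb E|\psi|$.
- *A non-root block with exactly one input slot.* Keep the average over the label of the sub-block containing that slot, and attach $\sqrt{n_C}$ to it. This is a group step whose inputs arrive through the output slots in that sub-block. Condition on the labels of the other sub-blocks.
- *A non-root block with at least two input slots.* Sum explicitly over the labels $b_1,\dots,b_q$ of its sub-blocks. If two of its input slots receive labels $a,a'$, then
$$\sqrt{n_C}\prod_ir^C(b_i)\le\sqrt{n_C\,r^C(a)\,r^C(a')}\le\sqrt{\zeta_a\zeta_{a'}}.$$
This holds whether or not the two slots share a sub-block. All $\zeta$'s are at least 1, so the weight is absorbed by placing a seed in every input slot.

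The explicit sums have at most $c^{Mt}$ terms in total.

**Step 4: identify the signals.** Each sample row now feeds either one group step or a fixed label. Each group step feeds exactly one row. Distance to the root strictly decreases along these links, so they form a forest.

A row, with its centered output slot and a factor $\sqrt\beta$, is an abduction step. Each tree of the forest therefore evaluates a signal at a fixed label, up to a factor in $[0,1]$. The sizes of these signals sum to $t$. Now (2) gives (6).

**Step 5: sum the bounds.** The triangle inequality in $L^2(Q^t)$, Step 1 and (6) give
$$m^t\|\kappa_t\|^2\le(\mathbb E|\psi|)^2\Big(\frac{C_1t^{4M}m}{m^*(\pi)}\Big)^t.$$
Here $C_1$ depends only on $c$ and $M$, because $|\mathcal S|\le c^M$. Moreover, $(\mathbb E|\psi|)^2=4p^2(1-p)^2\le p(1-p)$.

Let $\rho=C_1D^{4M}m/(\nu m^*(\pi))$. If $\rho\le1/2$, Lemma 7 bounds the conditional squared error below by $(1-2\rho)p(1-p)$. Multiply by $(1-o(1))\,r(\pi(j))$, the probability of the conditioning events, and divide by $r_j$. This proves the proposition with $C_0=2C_1$. If $\rho>1/2$, the claim is trivial. $\square$

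### B.3 Proof of Proposition 3

The first inequality is immediate. For the second, put
$$\gamma=\frac\epsilon{2M},\qquad P=\Big\lceil\frac1{2\gamma}\Big\rceil,\qquad q_0=\Big\lceil\frac c{2\gamma}\Big\rceil.$$
At a sample size $m'$, define the following finite sets. Let $U_0$ be the seeds. Let $\mathcal H_q$ be the signals obtained by one abduction step from $U_q$. Let $U_{q+1}$ consist of $U_q$ and all profiles obtained by a group step from at most $P$ signals of $\mathcal H_q$. The derivations in $\mathcal H_{q_0}$ have size at most some $T=T(c,M,\epsilon)$.

Take any finite $m'\le d^{-2\gamma}m_T^*(\pi)$. By scaling, the signals in $\mathcal H_{q_0}$ have supremum norm at most $d^{-\gamma}$. Hence the profiles in $U_{q_0}$ have $\ell_1$ norm at most $\sqrt d$.

Let $\Delta_q$ be the largest absolute determinant of $c$ vectors from $U_q$. Then $\Delta_0\ge1$ and $\Delta_{q_0}\le d^{c/2}$. So some $q<q_0$ has $\Delta_{q+1}\le d^\gamma\Delta_q$. Cramer's rule, applied to a basis attaining $\Delta_q$, gives
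$$U_{q+1}\subseteq\rho\operatorname{aco}(U_q),\qquad\rho=cd^\gamma.$$

Let $m''=m'\rho^{-2(M-1)}$. We claim that at sample size $m''$, every profile lies in $\rho\operatorname{aco}(U_q)$ and every signal lies in $\operatorname{aco}(\mathcal H_q)$. We use induction on the derivation.

- Seeds lie in $U_q$.
- An abduction step is multilinear, and $\sqrt{m''/m'}\,\rho^{M-1}=1$. Its result lies in $\operatorname{aco}(\mathcal H_q)$.
- A group step with at most $P$ signals gives a vector in $\operatorname{aco}(U_{q+1})\subseteq\rho\operatorname{aco}(U_q)$.
- A group step with more than $P$ signals gives a vector of $\ell_1$ norm at most $\sqrt d\,d^{-\gamma P}\le1$. It lies in $\operatorname{aco}(U_0)$.

All signals at $m''$ therefore have norm at most 1, so $m^*(\pi)\ge m''$. Taking the supremum over $m'$ gives $m^*(\pi)\ge c^{-2(M-1)}d^{-\epsilon}m_T^*(\pi)$. $\square$

## C Proofs and Details on Section 4

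Let $\hat n_a$ be the number of instances of class $a$ in $\mathcal U$ after step 1 of Algorithm 1. Let $\hat g_a\ge g_a-1$ be the number of remaining gold instances. A hat marks an object of Definition 1 computed from these counts, with the same $\beta$.

Put $L=(\log d)^{1/4}$. By (1) and Chebyshev's inequality, with probability $1-o(1)$,
$$|\hat n_a-n_a|\le L\sqrt{n_a}=o(n_a)\quad\text{for all }a. \tag{7}$$
We condition on a labeling $\theta$ satisfying (7), and take $d$ large.

### C.1 Stability of the thresholds

**Lemma 8.** Let $\lambda_1=2+cL$ and $\lambda=2\lambda_1^{M-1}$. Then $m_T^*(\pi)\ge\hat m_T^*(\pi)/\lambda^2$ for every $\pi$.

*Proof.* Fix a finite sample size that is at most $\hat m_T^*(\pi)$. Let $\hat U_t$ be the hatted profiles of size at most $t$. Let $\hat{\mathcal H}_t$ contain the hatted signals of size at most $t$, together with all vectors in $[-1,1]^c$ that are constant on cells. For $t\le T$, all elements of $\hat{\mathcal H}_t$ have supremum norm at most 1.

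We claim that unhatted profiles and signals of size $t\le T$ lie in $\lambda_1\lambda^t\operatorname{aco}(\hat U_t)$ and $\lambda^t\operatorname{aco}(\hat{\mathcal H}_t)$, respectively. By induction and multilinearity, it suffices to examine one step applied to elements of these sets.

For a seed, the claim follows from $\zeta_a\le3\hat\zeta_a$.

An unhatted abduction step gives $\hat h-\langle r^{\pi(\cdot)},\hat h\rangle$, where $\hat h$ is the result of the hatted step. This lies in $2\operatorname{aco}(\hat{\mathcal H}_t)$. The total factor is $2\lambda_1^{M-1}\lambda^{t-1}=\lambda^t$.

In a group step on $C$, the vectors that are constant on cells act as scalars in $[-1,1]$. The weights satisfy
$$\frac{n_y}{\sqrt{n_C}}=\sqrt{\frac{\hat n_C}{n_C}}\cdot\frac{\hat n_y}{\sqrt{\hat n_C}}+\frac{n_y-\hat n_y}{\sqrt{n_C}}\qquad(y\in C).$$
The first term gives a hatted profile times a scalar of absolute value at most 2. The second gives a vector of $\ell_1$ norm at most $cL$. Their sum lies in $\lambda_1\operatorname{aco}(\hat U_t)$.

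This proves the claim. Signals of size $t\le T$ thus have norm at most $\lambda^t$. Dividing the sample size by $\lambda^2$ makes these norms at most 1. $\square$

### C.2 A large signal separates two classes

**Lemma 9.** Suppose the groups are induced by $\pi$. There is $\Lambda_0=\Lambda_0(c,M,T)\ge1$ with the following property. If $m_0\ge\Lambda_0\hat m_T^*(\pi)$, there are a template and classes $a,b$ in one cell such that the distribution functions of $W(x)$ for $\theta_x=a$ and $\theta_x=b$ differ by at least $1/2$ in supremum norm. The anchors may be taken from any set containing one instance of each class.

*Proof.* Put $\Lambda=m_0/\hat m_T^*(\pi)$. At sample size $m_0$, every hatted signal of size $t'\le T$ has norm at most $\Lambda^{t'/2}$. There are finitely many such derivations. So some signal $h$, of size $t\le T$, attains $|h(a)|=\Lambda^{t/2}$ at some class $a$.

Turn its derivation into a template. Replace a seed of class $y$ according to which term attains the maximum in $\hat\zeta_y$:

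- if it is 1, use an anchor of class $y$;
- if it is $\hat g_y$, use a gold leaf;
- otherwise, use a shared leaf on the group containing class $y$.

Take $x^\circ$ of class $a$.

**Mean.** We have $\mathbb EA(\mathbf x)=\sqrt{m_0/d^M}\,K(s\mid\theta_{\mathbf x})$. Replace each array by its mean, and sum input vectors within classes. The template steps then become the steps of Definition 1. Therefore $\mathbb EW(x)=\mu(\theta_x)$, where
$$\mu(y)=\sum_{\mathbf b}\Big(\prod_l\frac{\hat n_{b_l}}{\sqrt{|V_l|}}\Big)\phi_{\mathbf b}(y)\,\phi_{\mathbf b}(a).$$
Here $\mathbf b$ lists the classes of the shared variables, and $\phi_{\mathbf b}$ is the mean evaluation with $e_{b_l}$ at shared leaf $l$.

For $y=a$, every term is nonnegative, and the term with the original seed classes equals $h(a)^2$. So $\mu(a)\ge\Lambda^t$. Centering gives $\sum_{y\in\pi(a)}\hat n_y\mu(y)=0$. Hence $\mu(b)\le0$ for some $b\in\pi(a)$.

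**Variance.** For any fixed array $R$,
$$\operatorname{Var}\langle A,R\rangle\le(|\mathcal X|/d)^M\|R\|_2^2\le2^M\|R\|_2^2.$$
Restriction and centering in position $i$ are orthogonal projections. We absorb them into $A$, which preserves this bound.

The statistic $W(x)$ is now a sum of products of entries of $2t$ independent arrays. It has one summation variable for each shared leaf, and one for each group step and gold leaf in each copy. Every variable is normalized by the inverse square root of the size of its range.

For a set $J$ of arrays, let $W_J$ use $A-\mathbb EA$ on $J$ and $\mathbb EA$ elsewhere. By independence,
$$\operatorname{Var}W(x)=\sum_{J\ne\emptyset}\mathbb EW_J^2.$$
The tensor product of the fluctuations in $J$ has covariance at most $2^{M|J|}$ times the identity. Call a variable *touched* if it indexes an array in $J$. Squaring the normalizations turns sums over touched variables into averages. Thus $\mathbb EW_J^2$ is at most $2^{M|J|}$ times the average, over the touched variables, of the square of the remaining normalized sum. That sum involves only the mean arrays outside $J$.

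Fix the touched variables. A touched variable of class $y$ supplies $e_y$ to any remaining step that takes it as input. Any remaining step that outputs to it is evaluated at $y$.

Next, sum each untouched shared variable by class. Class $y$ has weight $\hat n_y/\sqrt{\hat n_{\pi(y)}}\le\hat\zeta_y$. Assign the square root of this weight to each of the two copies. This gives at most $c^{Mt}$ terms.

In each term, every anchor, gold, shared or touched input is a seed times a number in $[0,1]$. Untouched group variables are ordinary group steps. The term therefore factors into values of hatted signals, up to a number in $[0,1]$. Each signal has size at most $t$, and the sizes sum to $2t-|J|$. So the remaining sum has absolute value at most $c^{Mt}\Lambda^{(2t-|J|)/2}$, and
$$\operatorname{Var}W(x)\le4^t(2c)^{2Mt}\Lambda^{2t-1}.$$

Take $\Lambda_0=16\cdot4^T(2c)^{2MT}$. By Chebyshev's inequality, $\mathbb P(W(x)>\Lambda^t/2)$ is at least $3/4$ for class $a$ and at most $1/4$ for class $b$. $\square$

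### C.3 Proof of Proposition 4

There are $d^{O(MT)}$ templates, and each statistic is a sum of $d^{O(MT)}$ terms. This gives the running time. If $m<d$, the claim follows from $m^*(\pi)\ge d$. Assume $m\ge d$.

Each round uses fresh samples. By [15] and a union bound, with probability $1-o(1)$, every empirical distribution function in every round is within $\delta$ of the true one. We work on this event.

**No class is split.** Suppose the current groups are unions of classes. Permutations of $\mathcal U$ that preserve classes then preserve the groups and the law of the samples. So if $x$ is not an anchor, the law of $W(x)$ depends on $x$ and the anchors only through their classes and the equalities among anchors. Any two instances of one class are therefore linked. By induction, the groups are always induced by a partition $\pi$ of $\mathcal Y$.

**A group is split if $m_0\ge\Lambda_0\hat m_T^*(\pi)$.** Take the template and the classes $a,b$ from Lemma 9. Let $\Phi_y$ be the distribution function of $W(x)$ for a non-anchor $x$ of class $y$. By the symmetry above, it does not depend on which instance of each class serves as anchor.

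Suppose instances of classes $y,y'$ are linked. Every class has at least three members, so the anchors can be chosen to avoid both instances. It follows that $\|\Phi_y-\Phi_{y'}\|_\infty\le4\delta$. If $a$ and $b$ were in one component, a path through at most $c$ classes would give
$$\|\Phi_a-\Phi_b\|_\infty\le4(c-1)\delta<1/2.$$
This contradicts Lemma 9.

**Termination.** A partition of $\mathcal Y$ can be strictly refined at most $c-1$ times. The algorithm therefore stops after a round with no split, so its final partition satisfies $\hat m_T^*(\pi)>m_0/\Lambda_0$. Lemma 8 and Proposition 3 give
$$m^*(\pi)\ge\frac{m_0}{\Lambda_0\lambda^2c^{2M}d^{\epsilon/2}}\ge md^{-\epsilon}$$
for large $d$, because $m/m_0$ and $\lambda$ are polylogarithmic in $d$. $\square$

## D Proofs and Details on Section 5

### D.1 Proof of Proposition 5

Centering removes the constant part of $K$. For $y,y'$ in one cell, it also gives
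$$\tfrac12|\tilde h(y)-\tilde h(y')|\le\|h\|_\infty,\qquad |h(y)|\le\max_{y''\in\pi(y)}|\tilde h(y)-\tilde h(y'')|.$$
We call $\sqrt{n_C}\,r^C$, the result of a group step with no signals, a *plain profile*.

**Sum.** Let $a\ne b$ share a cell. Put $a$ or $b$ in the first position and draw the other labels from $r$. The two expected sums differ by at least 1. So the probabilities of some value $s$ of the sum differ by at least $(Mc)^{-2}$.

Expand $r=\sum_Cr(C)r^C$ in the other positions. One of at most $c^{M-1}$ choices of cells contributes $\Omega(1)$ to this difference. Since $\sqrt{n_C}\ge\sqrt d\,r(C)$, the plain profiles of these cells give a signal of norm $\Omega(\sqrt{m/d})$. Thus $m^*(\pi)=O(d)$. The bound $m^*(\pi)\ge d$ always holds.

**Maximum.** Under $\pi_k$, signals vanish on classes above $k$. For $y,y'\le k$, the difference $\tilde h(y)-\tilde h(y')$ involves only label vectors whose other entries are all below $k$.

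Suppose $m\le m_k$, and assume inductively that the signals used so far have norm at most 1. A group step then has
$$\sum_{y<k}|u(y)|\le\sqrt{dF_{k-1}^2/F_k}\le\sqrt{w_k}.$$
Seeds obey the same final bound. Indeed, for $a<k$ we have $n_a/\sqrt{dF_k}\le\sqrt{w_k}\le w_k$, so $\zeta_a\le w_k$. The next signal therefore has norm at most $\sqrt\beta\,w_k^{(M-1)/2}\le1$. Hence $m^*(\pi_k)\ge m_k$.

Now let $k$ be the largest class that is not a singleton of $\pi$, and let $b<k$ share its cell. Then $\{0,\dots,k\}$ is a union of cells. Take $s=k$, and use one profile $u$ supported on $\{0,\dots,k\}$ in all inputs. This gives
$$\tilde h(k)-\tilde h(b)=(1-\nu)\sqrt\beta\Big(\sum_{y<k}u(y)\Big)^{M-1}.$$
A seed of class $a<k$ makes the inner sum at least $\sqrt{\max\{1,g_a\}}$. Some cell has mass at least $F_{k-1}/c$ below $k$, and its plain profile makes the sum at least $c^{-1}\sqrt{dF_{k-1}^2/F_k}$. The best of these choices gives $m^*(\pi)=O(m_k)$.

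**Parity.** Let $\chi(y)=(-1)^y$. Every signal has the form
$$h=\pm\frac{1-\nu}2\sqrt\beta\,\Big(\prod_l\langle u_l,\chi\rangle\Big)(\chi-2\xi).$$
Seeds and the plain profile satisfy $|\langle u,\chi\rangle|\le2\sqrt w$.

Suppose $\beta dw^{M-2}\le4^{1-M}$. Inputs with $|\langle u,\chi\rangle|\le2\sqrt w$ give $\|h\|_\infty\le\sqrt{w/d}\le1$. A group step with at least one such signal gives $|\langle u,\chi\rangle|\le\sqrt w$. By induction, all signals have norm at most 1. The threshold is therefore at least $4^{1-M}d(d/w)^{M-2}$.

Conversely, some seed or plain profile $u^\circ$ has $|\langle u^\circ,\chi\rangle|\ge\sqrt{w/2}$. Using it in all inputs gives a nonzero signal. A group step applied to a signal $\alpha(\chi-2\xi)$ gives a profile with
$$\langle u,\chi\rangle=\alpha\sqrt d\,(1-4\xi^2).$$
Feed this profile and $M-2$ copies of $u^\circ$ into an abduction step. This multiplies $|\alpha|$ by $\Omega(\sqrt{\beta dw^{M-2}})$. When $m$ exceeds a large constant times $d(d/w)^{M-2}$, repeating these two steps produces unbounded signals. $\square$

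### D.2 Proof of Remark 6

We use the diagonal argument of [2]. Suppose a labeling $\theta'$ of $\mathcal U$ differs from $\theta$ on more than $\gamma n_j$ instances. For some $a\ne b$, at least $\gamma n_j/c^2$ instances have $\theta_x=a$ and $\theta'_x=b$.

A tuple consists entirely of such instances with probability at least $(\gamma r_j/(2c^2))^M$. By $M$-unambiguity, the two labelings predict different weak labels on it.

On any tuple where the predictions differ, the observed weak label matches that of $\theta$ with probability $1-\nu+\nu/|\mathcal S|$. It matches that of $\theta'$ with probability $\nu/|\mathcal S|$. By a Chernoff bound, $\theta'$ fits at least as many samples as $\theta$ with probability $\exp(-\Omega(m(\gamma r_j)^M))$. A union bound over the $c^d$ labelings completes the proof. $\square$
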